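# A SHORT ANALYSIS OF KERNEL-FUNCTION BASED ALGORITHMS FOR $P_*(\kappa)$ LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Ghami and Steihaug [RAIRO-Oper. Res. **44** (2010) 185–205] analyzed a primal-dual interior-point method for strictly feasible $P_*(\kappa)$ linear complementarity problems, using kernel functions that satisfy four conditions of Bai, El Ghami and Roos. Their main theorem estimates the decrease of the barrier function for a default step size. We prove that theorem, with the same step size and constants, from one tangent-line inequality and Taylor's formula. We also give self-contained proofs of the resulting iteration bounds, for a starting point within the proximity threshold. The bounds for their seven example kernels follow from one computation that uses only two of the four conditions.

**Keywords.** Interior-point method, kernel function, linear complementarity problem, default step size, large update, small update.

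**Mathematics Subject Classification.** 65K05, 90C33.

## 1. Introduction

Given a $P_*(\kappa)$ matrix $M\in\mathbf R^{n\times n}$ and $b\in\mathbf R^n$, the linear complementarity problem (LCP) asks for $x,s\in\mathbf R^n$ such that

$$s=Mx+b,\qquad xs=0,\qquad x,s\ge 0. \tag{1.1}$$

The case $\kappa=0$ already covers the optimality conditions of linear and convex quadratic programs.

The interior-point theory of this problem goes back to Kojima *et al.* [3]. Peng *et al.* [7] obtained improved large-update bounds by replacing the logarithmic barrier with self-regular barriers. Bai *et al.* [1] introduced a class of kernel functions defined by four differential inequalities and analyzed it for linear optimization. El Ghami and Steihaug [2] and Lesaja and Roos [4] carried this analysis over to $P_*(\kappa)$ LCPs. More recently, Ma *et al.* [6] gave a simple analysis of a short-step Newton method and improved its dependence on $\kappa$ at the cost of a higher power of $n$. Their analysis does not concern kernel directions.

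The main theorem of [2] is Theorem 4.8, which bounds the decrease of the barrier function in one step. Its proof follows the pattern of [1], as do the other proofs for this class that we know. One bounds the second derivative of a majorant, integrates, and solves for a worst-case step. That step is then estimated by an integral involving an inverse function. Finally, a second majorant is introduced, to which a lemma of Peng *et al.* applies. These are Lemmas 4.3–4.7 of [2].

We show that this whole chain can be omitted. The definition of the default step involves a certain point $t\le1$. The tangent to the concave function $\psi'$ at $t$ shows that no scaled coordinate falls below $t$ during the step. Hence $\psi''\le\psi''(t)$ along the step, and Taylor's formula gives exactly the required estimate (Theorem 4.1).

We also prove the estimates that [2] imports in order to count iterations. The seven example kernels are then treated together, through one inequality between $\psi''$ and $\psi'$. This recovers Table 2 of [2], with $q^{3/2}$ in place of $q^2$ in one entry.

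The algorithm, the step size and the use of exponential convexity come from [1, 2, 7]. Lemma 2.2 is a standard estimate going back to [3]. Bounding curvature near a point in terms of the gradient at that point is the idea behind generalized smoothness, developed for gradient methods by Zhang *et al.* [8] and Li *et al.* [5]. In particular, (4.3) below is a one-sided scalar analogue of [5, Prop. 3.2]. Our contribution is to observe that the default step has precisely this form, and to shorten the analysis accordingly. No result from these papers is used without proof.

Products, quotients and square roots of vectors are taken componentwise. The Euclidean norm is $\|\cdot\|$, the all-one vector is $e$, and $k:=\sqrt{1+2\kappa}$ throughout.

Section 2 describes the algorithm, and Section 3 collects properties of kernel functions. Section 4 proves the main theorem. Its proof needs only Lemma 2.2 and the definitions that open Section 3. Section 5 derives the iteration bounds, and Section 6 concludes.

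## 2. Preliminaries

**Definition 2.1.** Let $\kappa\ge0$. The matrix $M$ is a $P_*(\kappa)$ matrix if, for every $y\in\mathbf R^n$,

$$y^TMy+4\kappa\sum_{i=1}^n\max\{y_i(My)_i,\,0\}\ge0 .$$

A pair $(x,s)$ is *strictly feasible* if $s=Mx+b$ and $x,s>0$. For such a pair, a number $\mu>0$ and a kernel function $\psi$ (see Section 3), put

$$v:=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v):=\sum_{i=1}^n\psi(v_i),\qquad \delta:=\tfrac12\|\nabla\Psi(v)\|.$$

Directions are scaled by $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$. The search direction is defined by

$$\Delta s=M\Delta x,\qquad d_x+d_s=-\nabla\Psi(v). \tag{2.1}$$

The second equation is equivalent to $s\Delta x+x\Delta s=-\mu v\nabla\Psi(v)$.

**Lemma 2.2.** *If $M$ is a $P_*(\kappa)$ matrix, then (2.1) has a unique solution, and*

$$\|d_x\|^2+\|d_s\|^2\le4k^2\delta^2. \tag{2.2}$$

*Proof.* Take any $\Delta x$ and let $\Delta s=M\Delta x$. Since $d_xd_s=\Delta x\Delta s/\mu$ and $4d_{x_i}d_{s_i}\le(d_{x_i}+d_{s_i})^2$, Definition 2.1 gives $-d_x^Td_s\le\kappa\|d_x+d_s\|^2$. Therefore

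$$\|d_x\|^2+\|d_s\|^2=\|d_x+d_s\|^2-2d_x^Td_s\le k^2\|d_x+d_s\|^2 .$$

So the linear map $\Delta x\mapsto d_x+d_s$ is injective, and hence bijective. For the solution of (2.1) we have $\|d_x+d_s\|=2\delta$. □

Figure 1 shows the algorithm. A pass through the outer loop is an *outer iteration*, and a pass through the inner loop is an *inner iteration*.

```
Input: a kernel function ψ;  τ ≥ 1;  0 < θ < 1;
       a strictly feasible (x, s) and μ = μ⁰ > 0 with Ψ(v) ≤ τ;
       an accuracy ε with 0 < ε < nμ⁰.
while nμ ≥ ε do
    μ := (1 − θ)μ;  recompute v
    while Ψ(v) > τ do
        solve (2.1) and let α be the default step size (4.1)
        (x, s) := (x + αΔx, s + αΔs);  recompute v
```

FIGURE 1. The algorithm of [2] with its default step size.

## 3. Properties of kernel functions

A *kernel function* is a function $\psi\in C^3(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to $\infty$ at both ends of its domain. The four conditions of [1, 2] are

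$$
\begin{aligned}
t\psi''(t)+\psi'(t)&>0, && t<1, &&\text{(a)}\\
\psi'''(t)&<0, && t>0, &&\text{(b)}\\
2\psi''(t)^2-\psi'(t)\psi'''(t)&>0, && t<1, &&\text{(c)}\\
\psi''(t)\psi'(\lambda t)-\lambda\psi'(t)\psi''(\lambda t)&>0, && t>1,\ \lambda>1. &&\text{(d)}
\end{aligned}
$$

**We assume (a) and (b) throughout.** Conditions (c) and (d) are assumed only where stated.

Let $\varrho:[0,\infty)\to[1,\infty)$ be the inverse of $\psi$ on $[1,\infty)$, and let $\rho:[0,\infty)\to(0,1]$ be the inverse of $-\frac12\psi'$ on $(0,1]$. The function $\varrho$ is increasing and $\rho$ is decreasing.

The inequality in (a) holds automatically for $t\ge1$. It says that $z\mapsto\psi(e^z)$ is convex, so

$$\Psi(\sqrt{yz})\le\tfrac12\Psi(y)+\tfrac12\Psi(z)\qquad\text{for all vectors } y,z>0. \tag{3.1}$$

The rest of this section is needed only for counting iterations. The first lemma is [1, Thm. 4.9], with a direct proof.

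**Lemma 3.1.** *The function $w:=(\psi')^2/\psi$, extended continuously by $w(1):=2\psi''(1)$, is nonincreasing. Consequently $2\delta\ge\psi'(\varrho(\Psi(v)))$.*

*Proof.* The function $h:=2\psi\psi''-(\psi')^2$ vanishes at $1$ and has $h'=2\psi\psi'''\le0$. Thus $\psi'h\le0$, and $w'=\psi'h/\psi^2\le0$ for $t\ne1$.

Let $r:=\varrho(\Psi(v))$. Since $\psi(v_i)\le\psi(r)$, we have $v_i\le r$ for all $i$. Hence

$$4\delta^2=\sum_i w(v_i)\psi(v_i)\ge w(r)\psi(r)=\psi'(r)^2. \qquad\square$$

An update of $\mu$ multiplies $v$ by $\lambda=1/\sqrt{1-\theta}$. The next lemma gives two bounds on the effect. The second is [1, Thm. 3.2], and we need it only to recover the general bound of [2] in its original form.

**Lemma 3.2.** *If $\Psi(v)\le\tau$ and $\lambda>1$, then*

$$\sqrt{\Psi(\lambda v)}\le\lambda\sqrt\tau+\sqrt{n\psi(\lambda)}. \tag{3.2}$$

*If (d) holds, then also*

$$\Psi(\lambda v)\le n\psi\bigl(\lambda\varrho(\tau/n)\bigr). \tag{3.3}$$

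*Proof.* Let $r_i:=\varrho(\psi(v_i))\ge v_i$. Since $\lambda v_i\in[v_i,\lambda r_i]$ and $\psi(v_i)=\psi(r_i)\le\psi(\lambda r_i)$, convexity gives $\psi(\lambda v_i)\le\psi(\lambda r_i)$. We may therefore replace $v_i$ by $r_i$ and assume $v\ge e$.

On $[0,\infty)$, the function $F(u):=\sqrt{\psi(1+u)}$ has the nonincreasing derivative $\frac12\sqrt{w(1+u)}$. Being concave with $F(0)=0$, it is subadditive and satisfies $F(\lambda u)\le\lambda F(u)$. Hence

$$\sqrt{\psi(\lambda v_i)}=F\bigl(\lambda(v_i-1)+(\lambda-1)\bigr)\le\lambda\sqrt{\psi(v_i)}+\sqrt{\psi(\lambda)}.$$

The triangle inequality in $\mathbf R^n$ gives (3.2).

For $u>0$, the function $H(u):=\psi(\lambda\varrho(u))$ has derivative $\lambda\psi'(\lambda t)/\psi'(t)$, where $t=\varrho(u)$. This is positive, and (d) says that it decreases in $t$. So $H$ is increasing and concave, and Jensen's inequality gives $\Psi(\lambda v)=\sum_iH(\psi(v_i))\le nH(\tau/n)$. □

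### 3.1. Seven kernel functions

Table 1 lists the kernels considered in [1, 2]. There $q>1$ and $E:=e^{1/t-1}$.

| $i$ | $\psi_i$ | $\psi_i'$ | $\psi_i''$ | $t\psi_i''+\psi_i'$ | $(p,C)$ |
|---|---|---|---|---|---|
| 1 | $\frac{t^2-1}2-\log t$ | $t-t^{-1}$ | $1+t^{-2}$ | $2t$ | $(1,2)$ |
| 2 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q(q-1)}-\frac{q-1}q(t-1)$ | $t-1-\frac{t^{-q}-1}q$ | $1+t^{-q-1}$ | $2t+\frac{q-1}q(t^{-q}-1)$ | $(q,3q)$ |
| 3 | $\frac12(t-t^{-1})^2$ | $t-t^{-3}$ | $1+3t^{-4}$ | $2t+2t^{-3}$ | $(3,4)$ |
| 4 | $\frac{t^2-1}2+E-1$ | $t-t^{-2}E$ | $1+\frac{1+2t}{t^4}E$ | $2t+\frac{1+t}{t^3}E$ | $(p,16p^2)$ |
| 5 | $\frac{t^2-1}2-\int_1^te^{1/\xi-1}d\xi$ | $t-E$ | $1+t^{-2}E$ | $2t+\frac{1-t}tE$ | $(p,16p^2)$ |
| 6 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1}$ | $t-t^{-q}$ | $1+qt^{-q-1}$ | $2t+(q-1)t^{-q}$ | $(q,q+1)$ |
| 7 | $t-1+\frac{t^{1-q}-1}{q-1}$ | $1-t^{-q}$ | $qt^{-q-1}$ | $1+(q-1)t^{-q}$ | $(q,q)$ |

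TABLE 1. The seven kernels. In rows 4 and 5, any $p\ge1$ is allowed.

Conditions (a) and (b) can be read off the table. The last column refers to the following lemma.

**Lemma 3.3.** *Each kernel in Table 1 satisfies*

$$\psi''(t)\le C\,\bigl(1-\psi'(t)\bigr)^{1+1/p},\qquad 0<t\le1 .$$

*Proof.* Put $z:=1-\psi'(t)\ge1$.

For $i=6,7$ we have $t^{-q}\le z$, which gives the claim. The cases $i=1,3$ are the computation for $i=6$ with $q=1,3$.

For $i=2$ we have $t^{-q}\le qz$. Since $q^{1/q}<3/2$, this gives $\psi''(t)\le2(qz)^{1+1/q}\le3qz^{1+1/q}$.

For $i=4$ we have $E\le t^{-2}E\le z$, and for $i=5$ we have $E\le z$. In both cases $\psi''(t)\le4z/t^2$ and $1/t\le1+\log z\le2p\,z^{1/(2p)}$. □

## 4. Analysis of the algorithm

A step of size $\alpha$ leads to

$$x_+=\frac xv(v+\alpha d_x),\qquad s_+=\frac sv(v+\alpha d_s),\qquad v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}.$$

Write $f(\alpha):=\Psi(v_+)-\Psi(v)$. The default step size of [2, (4.20)] is

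$$\tilde\alpha:=\frac1{k^2\psi''(t)},\qquad\text{where}\quad t:=\rho\Bigl(\delta+\frac\delta k\Bigr). \tag{4.1}$$

The following theorem contains Theorem 4.8 of [2].

**Theorem 4.1.** *Let $M$ be a $P_*(\kappa)$ matrix, let $(x,s)$ be strictly feasible, and let the kernel function $\psi$ satisfy (a) and (b). For $0\le\alpha\le\tilde\alpha$, the pair $(x_+,s_+)$ is strictly feasible and $f(\alpha)\le-\alpha\delta^2$. In particular,*

$$f(\tilde\alpha)\le-\frac{\delta^2}{(1+2\kappa)\,\psi''\!\left(\rho\!\left(\frac{1+\sqrt{1+2\kappa}}{\sqrt{1+2\kappa}}\,\delta\right)\right)}=:-D(\delta). \tag{4.2}$$

*If (c) also holds, then $-D(\delta)$ is decreasing in $\delta$.*

*Proof.* We have $\psi'(t)=-2\delta-2\delta/k$ by (4.1), and $\psi'(v_i)\ge-2\delta$ by the definition of $\delta$. By (b), $\psi'$ lies below its tangent at $t$. Therefore

$$\frac{2\delta}k\le\psi'(v_i)-\psi'(t)\le\psi''(t)(v_i-t),\qquad\text{that is,}\qquad v_i-2k\delta\tilde\alpha\ge t. \tag{4.3}$$

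By (2.2), every entry of $d_x$ and $d_s$ has absolute value at most $2k\delta$. So the segments from $v$ to $v+\alpha d_x$ and to $v+\alpha d_s$ lie in $[t,\infty)^n$. As $t>0$ and $\Delta s=M\Delta x$, the new pair is strictly feasible.

On $[t,\infty)$ we have $\psi''\le\psi''(t)$. Applying (3.1), then Taylor's formula on both segments, and then (2.1) and (2.2), we obtain

$$
\begin{aligned}
f(\alpha)&\le\tfrac12\Psi(v+\alpha d_x)+\tfrac12\Psi(v+\alpha d_s)-\Psi(v)\\
&\le\frac\alpha2\nabla\Psi(v)^T(d_x+d_s)+\frac{\alpha^2}4\psi''(t)\bigl(\|d_x\|^2+\|d_s\|^2\bigr)\\
&\le-2\alpha\delta^2+\frac{\alpha^2}{\tilde\alpha}\delta^2\le-\alpha\delta^2 .
\end{aligned}
$$

For the last assertion we argue as in [2]. We have $D(\delta)=\psi'(t)^2/\bigl(4(1+k)^2\psi''(t)\bigr)$, and $t$ decreases as $\delta$ increases. By (c),

$$\Bigl(\frac{(\psi')^2}{\psi''}\Bigr)'=\frac{\psi'\,\bigl(2(\psi'')^2-\psi'\psi'''\bigr)}{(\psi'')^2}<0\quad\text{on }(0,1).$$

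Hence $D$ is increasing. □

## 5. Iteration bounds

From now on, $M$ is a $P_*(\kappa)$ matrix and the input is as in Figure 1. Put

$$N:=\Bigl\lceil\frac1\theta\log\frac{n\mu^0}\epsilon\Bigr\rceil .$$

Since $(1-\theta)^N<e^{-\theta N}$, there are at most $N$ outer iterations. Let $\Psi_0$ be any upper bound for $\Psi(v/\sqrt{1-\theta})$ over all $v$ with $\Psi(v)\le\tau$. Lemma 3.2 supplies two such bounds.

**Theorem 5.1.** *Let $\beta>0$ and $0<\gamma\le1$. Suppose that $f(\tilde\alpha)\le-\beta\Psi(v)^{1-\gamma}$ whenever $\Psi(v)>\tau$. Then the total number of inner iterations is at most $N\Psi_0^\gamma/(\beta\gamma)$. If (d) holds, it is at most*

$$\frac N{\beta\gamma}\left(n\psi\Bigl(\frac{\varrho(\tau/n)}{\sqrt{1-\theta}}\Bigr)\right)^{\gamma}. \tag{5.1}$$

*If (c) holds, the hypothesis on $f(\tilde\alpha)$ follows from the scalar inequality*

$$D\bigl(\tfrac12\psi'(\varrho(u))\bigr)\ge\beta u^{1-\gamma}\qquad\text{for all }u>\tau .$$

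*Proof.* By concavity of $u\mapsto u^\gamma$, every inner iteration satisfies

$$\Psi(v_+)^\gamma\le\Psi(v)^\gamma+\gamma\Psi(v)^{\gamma-1}f(\tilde\alpha)\le\Psi(v)^\gamma-\beta\gamma .$$

Since $\Psi\ge0$, each inner loop ends after at most $\Psi_0^\gamma/(\beta\gamma)$ steps. The bound (5.1) follows from (3.3). The last assertion follows from Theorem 4.1 and Lemma 3.1. □

The bound (5.1) is [2, (5.2)], where $\mu^0=1$ and the rounding in $N$ is suppressed.

### 5.1. Application to the seven kernel functions

**Theorem 5.2.** *Let $\psi=\psi_i$ and $(p,C)$ be as in Table 1. Then one may take*

$$\Psi_0=\frac{\bigl(\sqrt\tau+\sqrt{nm/2}\,\bigr)^2}{1-\theta},\qquad m:=\min\{\theta,\ \psi''(1)\theta^2\}. \tag{5.2}$$

*The total number of inner iterations is at most*

$$32\,C\,(1+2\kappa)\,\Psi_0^{\frac{p+1}{2p}}N\quad\text{if } i\le6,\qquad\qquad 64\,q\,(1+2\kappa)\,\Psi_0N\quad\text{if } i=7 .$$

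*Proof.* Let $\lambda:=1/\sqrt{1-\theta}$. On $[1,\infty)$, all seven kernels satisfy $\psi'(\xi)\le\xi$ and $\psi''(\xi)\le\psi''(1)$. Since $\lambda^2-1=\lambda^2\theta$ and $\lambda-1\le\lambda\theta$, we get

$$2\psi(\lambda)\le\min\{\lambda^2-1,\ \psi''(1)(\lambda-1)^2\}\le\lambda^2m .$$

So (5.2) follows from (3.2).

Put $\eta:=(p+1)/(2p)\in[\frac12,1]$. The point $t$ in (4.1) satisfies $-\psi'(t)\le4\delta$. Theorem 4.1 and Lemma 3.3 therefore give

$$-f(\tilde\alpha)\ge\frac{\delta^2}{Ck^2(1+4\delta)^{2\eta}}. \tag{5.3}$$

The right-hand side increases with $\delta$, because $\eta\le1$. Write $\Psi:=\Psi(v)>\tau\ge1$ and $r:=\varrho(\Psi)$.

If $i\le6$, then $\psi''\ge1$, and Lemma 3.1 gives

$$4\delta^2\ge\psi'(r)^2=2\int_1^r\psi'\psi''\ge2\Psi .$$

Substitute $\sqrt{\Psi/2}$ for $\delta$ in (5.3). Using $1+4\sqrt{\Psi/2}\le4\sqrt\Psi$, and $16^\eta\le16\eta$ on $[\frac12,1]$, we find

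$$-f(\tilde\alpha)\ge\frac{\Psi^{1-\eta}}{2\cdot16^\eta\,Ck^2}\ge\frac{\Psi^{1-\eta}}{32\,\eta\,Ck^2}.$$

Now apply Theorem 5.1 with $\gamma=\eta$.

If $i=7$, then $\psi(2)<1$, so $r>2$ and $2\delta\ge\psi'(2)\ge\frac12$. Thus (5.3) gives $-f(\tilde\alpha)\ge1/(64qk^2)$, and Theorem 5.1 applies with $\gamma=1$. □

For $\psi_2$, this is the explicit bound of [2, Sect. 5.2] with $96q$ in place of $108q$ and $\sqrt\tau$ in place of $\sqrt{2\tau}$.

To state the orders of magnitude, take $\mu^0=1$, $n\ge2$ and $\epsilon\le n/2$, and keep $\theta$ bounded away from $1$.

- **Large updates** have $\tau=O(n)$ and $\theta=\Theta(1)$. Then $m\le\theta$ gives $\Psi_0=O(n)$. For $i=4,5$ choose $p=1+\log n$, so that $n^{1/(2p)}=O(1)$.
- **Small updates** have $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$. Then $m\le\psi''(1)\theta^2$ gives $\Psi_0=O(\psi''(1))$. This is $O(1)$ for $i\le5$ and $O(q)$ for $i=6,7$. For $i=4,5$ choose $p=1$, and for $i=6$ use $q^{1/(2q)}=O(1)$.

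Theorem 5.2 then yields Table 2, with implied constants independent of $n$, $\kappa$, $q$ and $\epsilon$.

| $i$ | Large-update | Small-update |
|---|---|---|
| 1 | $n$ | $\sqrt n$ |
| 2 | $q\,n^{\frac{q+1}{2q}}$ | $q\sqrt n$ |
| 3 | $n^{2/3}$ | $\sqrt n$ |
| 4, 5 | $\sqrt n\,\log^2n$ | $\sqrt n$ |
| 6 | $q\,n^{\frac{q+1}{2q}}$ | $q^{3/2}\sqrt n$ |
| 7 | $q\,n$ | $q^2\sqrt n$ |

TABLE 2. An entry $B$ means $O\bigl((1+2\kappa)\,B\log\frac n\epsilon\bigr)$ inner iterations in total.

These are the bounds in Table 2 of [2], except that the small-update entry for $\psi_6$ has $q^2$ there.

## 6. Concluding remarks

Inequality (4.3) explains the argument $\delta+\delta/k$ in the default step size. The first term accounts for the smallest possible value of $\psi'(v_i)$. The second provides exactly the room needed for a displacement of length $2k\delta\tilde\alpha$. The curvature can therefore be bounded by one constant along the whole step, and no intermediate step size has to be computed.

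The proof also separates the roles of the four conditions. Conditions (a) and (b) give feasibility and the decrease (4.2). Together with the explicit estimates for the seven kernels, they give all of Table 2. Condition (c) serves only to make $D$ monotone, and condition (d) only to obtain the particular form (5.1) of the iteration bound.
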